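# The Number of Constraints That Must Be Exchanged in Distributed Random Convex Programming

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study how many constraints the nodes of a network must disclose to solve a convex program in $d$ variables, when each of $n$ nodes holds $m$ independent and identically distributed constraints. We devise a randomized algorithm that always returns the exact solution and discloses $O(d^2\log n)$ constraints in expectation, whatever the value of $m$. For $N$ arbitrary constraints it discloses $O(d^2\log N)$, a factor $d$ below the best bound known to us. We then prove a matching lower bound $\Omega(d^2\log n)$ for $d\ge6$, $n\ge(30\ln(12d))^3$ and $m\sqrt n\ge d^2$. The lower bound uses convex piecewise linear constraints. It holds on every network and for every algorithm whose messages consist of constraints and bits, provided that the length of the execution is bounded by some function of $d$, $n$ and $m$.**

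## I. Introduction

A *random convex program* (RCP) replaces an uncertain convex constraint by $N$ sampled realizations [1]. Its solution is determined by at most $d+1$ of them, where $d$ is the number of variables. When the samples are spread over a network, it is therefore natural to let the nodes exchange a few selected constraints. This is the principle of *constraints consensus* [2] and of *active constraints consensus* (ACC) [3], [4]. These algorithms reach the exact solution in finite time, regardless of numerical conditioning. Their analysis bounds the number of constraints in one message, but gives no useful bound on the total. The total measures both the traffic and the amount of raw data that leaves its owner.

The best general bound known to us comes from Clarkson's reweighting algorithm [5]. It draws $O(d\log N)$ samples of $O(d^2)$ constraints each, for a total of $O(d^3\log N)$, and its distributed versions [6], [7] keep the cubic dependence on $d$. Smaller bounds are known for different tasks. Boosting protocols for classification exchange a number of examples linear in $d$, but return a majority vote instead of one feasible point [8], [9]. The protocols in [10] concern halfspaces from a finite set known in advance, and the bounds in [11] depend on a condition number. Lower bounds for planar problems appear in [6], [12], and [7] shows that linear programming requires about as many bits as are needed to write $d$ constraints. We know of no earlier lower bound on the number of constraints that is superlinear in $d$ and applies to all algorithms.

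In this paper we close this gap for convex programs on sufficiently large networks. We work in the model of [12], in which constraints can be transmitted as whole objects, and we do not charge for bits. First, we give an algorithm that discloses $O(d^2\log n)$ constraints in expectation for an RCP split evenly among $n$ nodes, and $O(d^2\log N)$ for arbitrary data. Each node decides locally which constraints to disclose. Second, we show that $\Omega(d^2\log n)$ disclosures are necessary when $n$ is at least of order $\ln^3d$ and each node holds at least $d^2/\sqrt n$ samples. For arbitrary data, $\Omega(d^2)$ are necessary already with three nodes. The lower bounds allow any number of bits, as long as this number is bounded independently of the numerical data. They use piecewise linear constraints, and we do not obtain a quadratic lower bound for linear programs.

The paper is organized as follows. Section II recalls some facts on convex programs. Section III states the problem and presents the algorithm. The lower bound is proved in Section IV, and Section V concludes. A technical estimate is proved in the Appendix.

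## II. Preliminaries

Consider the convex program
$$P[C]:\qquad \min_{x\in X}\ a^\top x\quad\text{subject to}\quad f(x,\delta^{(c)})\le0,\ \ c\in C .$$
Here $X\subset\mathbb R^d$ is nonempty, compact and convex, $C$ is a finite index set, and $f(\cdot,\delta)$ is continuous and convex for every parameter $\delta\in\Delta$. Constraints with different indices are regarded as different.

We order points lexicographically by $(a^\top x,x_1,\dots,x_d)$, write $\prec$ for this order, and denote the least feasible point by $x^*(C)$. If $P[C]$ is infeasible, we set $x^*(C)=\infty$, a symbol that is larger than all points and violates no constraint. Thus $x^*(C)$ is nondecreasing in $C$. We put $h=d+1$.

*Definition 1 (Support constraint):* A constraint $c\in C$ is a *support constraint* of $C$ if $x^*(C\setminus\{c\})\ne x^*(C)$. □

*Definition 2 (Violation probability):* Given a distribution $\mathbb P$ on $\Delta$, the *violation probability* of $x\in X$ is $V(x)=\mathbb P\{\delta:f(x,\delta)>0\}$. □

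The following facts are standard, see [1]. They require no general position assumption.

*Proposition 1 (Essential sets):* For every $C$:

i) there is $E\subseteq C$ with $|E|\le h$ and $x^*(E)=x^*(C)$;

ii) $C$ has at most $h$ support constraints;

iii) if $R\subseteq C$ and $x^*(R)\ne x^*(C)$, then $x^*(R)$ violates a constraint of $E$.

*Proof.* If $P[C]$ is infeasible, i) is Helly's theorem. Otherwise, apply Helly's theorem to the constraints together with the convex set $\{x\in X:x\prec x^*(C)\}$. By monotonicity, no constraint outside $E$ is a support constraint, which gives ii). If $x^*(R)$ violates no constraint of $E$, then $x^*(C)=x^*(E)\preceq x^*(R)\preceq x^*(C)$, which gives iii). □

## III. Distributed Random Convex Programs

### A. Problem Statement

There are $n\ge2$ nodes. All of them know $X$, $a$, $f$ and the sizes of the problem. Node $v$ holds a set $C_v$ of constraints, and these sets partition $C$, with $N=|C|$. In the *random case*, $|C_v|=m$ for all $v$, and the $N=nm$ parameters are drawn independently from an unknown distribution $\mathbb P$. In the *arbitrary case*, nothing is assumed about the constraints or their placement.

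*Definition 3 (Constraint exchange algorithm):* A *$B$-step algorithm* lets the nodes act in cyclic order on a public board, for $B$ steps. An *action* either writes a bit, or *discloses* one of the acting node's constraints by writing its index and its parameter. Each action is a measurable function of the node's constraints, the board, and private or shared random coins. At the end, a designated node computes the output from the same information. The *cost* is the number of distinct constraints disclosed. □

Consider an algorithm on any network whose messages consist of constraints and bits, and whose total length is bounded in terms of $d$, $n$ and $N$. It can be simulated on the board, where a forwarded constraint is referred to by its index. The ACC algorithm is of this kind. Lower bounds in our model therefore apply to every topology. The bound $B$ may be arbitrarily large. Its only role is to prevent the nodes from describing their constraints by bits to an accuracy adapted to the instance.

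### B. Distributed Computation of the Scenario Solution

Fix a growth factor $\rho>1$. Let $\nu=n$ in the random case and $\nu=N\ge2$ in the arbitrary case. Define
$$L=\lceil\log_\rho\nu\rceil,\qquad T=hL+1,\qquad p_0=0,\qquad p_j=\rho^{\,j-L}\quad(1\le j\le L).$$
Note that $p_1\le\rho/\nu$ and $p_L=1$. In Algorithm 1, each constraint counts how often it has been violated, and is disclosed when the count passes a private random threshold.

**Algorithm 1** Randomized Disclosure

*Initialization.* Each $c\notin C_1$ receives from its owner a counter $s_c=0$ and an independent threshold $U_c$, uniform on $(0,1]$. Node 1 sets $R(1)=C_1$.

*Update.* For $t=1,\dots,T$:

1. Node 1 computes $x(t)=x^*(R(t))$ and broadcasts at most $h$ constraints that determine it.
2. For each $c$ violated by $x(t)$, its owner increases $s_c$ by one, and discloses $c$ if $U_c\le p_{s_c}$.
3. Node 1 adds the newly disclosed constraints to $R(t)$, obtaining $R(t+1)$.

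*Output.* $x(T)$.

Multiplying the weights of violated constraints is Clarkson's idea [5]. Rounding increasing weights against thresholds drawn once is familiar from online covering [13]. The difficulty in combining them is that the weights then depend on the thresholds. We handle this by applying the leave-one-out argument behind the sampling lemma of [14] to an entire execution.

*Theorem 2 (Upper bound):* In both the random and the arbitrary case:

i) Algorithm 1 always ends with $x(T)=x^*(C)$ known to all nodes;

ii) its expected cost is at most $(2\rho+1)hT$.

For $\rho=2$, the expected cost is thus at most $5(d+1)\big((d+1)\lceil\log_2\nu\rceil+1\big)$.

*Proof.* Let $E$ be as in Proposition 1. Whenever $x(t)\ne x^*(C)$, some constraint of $E$ is violated and its counter increases. A constraint is disclosed at its $L$th violation at the latest, and is never violated afterwards. Hence $x(t)\ne x^*(C)$ in at most $hL$ rounds. Since $x(t)$ is nondecreasing and at most $x^*(C)$, statement i) follows.

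We now prove ii). Node 1 discloses at most $hT$ constraints. Call a constraint *useful* if it is a support constraint of $R(t)$ for some $t\le T$. At most $hT$ constraints are useful.

Fix $c\notin C_1$. Consider the *reduced execution*, which runs on $C\setminus\{c\}$ with the same $L$, $T$ and thresholds. Let $H_c$ be the number of its iterates that violate $c$, truncated at $L$. Then $H_c$ is independent of $U_c$. We make two observations.

(a) *If $c$ is disclosed, then $U_c\le p_{H_c}$.* The two executions agree until $c$ is disclosed. If this happens at the $j$th violation of $c$, then $j\le H_c$ and $U_c\le p_j$.

(b) *If $H_c\ge2$ and $U_c\le p_{H_c-1}$, then $c$ is useful.* Suppose that $c$ is not useful. Removing $c$ from $R(t)$ then never changes $x(t)$, so by induction the two executions have the same iterates. Thus $c$ is violated $H_c$ times. But it is disclosed by its $(H_c-1)$th violation and cannot be violated again, a contradiction.

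Since $p_j=\rho\,p_{j-1}$ for $j\ge2$, these observations give
$$\Pr\{c\text{ is disclosed}\}\le\mathbb E\,p_{H_c}\le\rho\Pr\{c\text{ is useful}\}+\frac\rho\nu\Pr\{H_c\ge1\}.\tag{1}$$
Summed over $c\notin C_1$, the first term on the right is at most $\rho hT$. In the arbitrary case, the second term sums to at most $\rho$.

In the random case, consider a third execution, in which $c$ is given to node 1. If $c$ is not useful there, its iterates are those of the reduced execution and none of them violates $c$, so that $H_c=0$. This third execution is symmetric in the $m+1$ identically distributed constraints of node 1, of which at most $hT$ are useful. Hence $\Pr\{H_c\ge1\}\le hT/(m+1)$, and the second term of (1) sums to at most
$$\frac\rho n\,(n-1)m\,\frac{hT}{m+1}\le\rho hT .$$
Adding the three contributions proves ii). □

*Remark 1:* On a strongly connected digraph, steps 1 and 2 can be carried out along spanning trees directed away from and toward node 1. Each link then carries at most $(2\rho+1)hT$ constraints in expectation over the whole execution. □

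## IV. A Lower Bound for All Constraint Exchange Algorithms

### A. Statement and Outline

*Theorem 3 (Lower bound):* Let $d\ge6$, and let $B$ be any positive integer.

i) Suppose that $n\ge(30\ln(12d))^3$ and $m\sqrt n\ge d^2$. There are a polytope $X\subset\mathbb R^d$, a function $f$ that is convex and piecewise linear in $x$, and a family $\mathcal P$ of distributions, each admitting a point with $V=0$, with the following property. Suppose that, for every $\mathbb P\in\mathcal P$, a $B$-step algorithm outputs with probability at least $9/10$ a point $\hat x\in X$ that satisfies all $N$ sampled constraints or has $V(\hat x)<n^{1/3}/(30N)$. Then, for some $\mathbb P\in\mathcal P$, its expected cost is at least
$$\frac{d^2\log_2n}{19200}.$$

ii) Suppose that three nodes hold $\lfloor(d-1)/5\rfloor^2$ constraints each. There are $X$ and $f$ of the same kind such that every $B$-step algorithm that finds a feasible point with probability at least $9/10$ on each feasible input has expected cost at least $d^2/3200$ on some feasible input.

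The objective plays no role, so the bound holds already for finding a feasible point. The alternative condition on $V(\hat x)$ shows that, when $n/d^3$ is large, the same cost is needed merely to match the $O(d/N)$ violation probability of the scenario solution [1]. Taking $m=1$ shows that the bound $O(d^2\log N)$ for the arbitrary case is tight as well, for $N\ge\max\{d^4,(30\ln(12d))^3\}$.

The construction has $k=\Theta(d)$ *levels*, each with $k$ *slots*. One slot per level is special, and testing a slot takes $\Theta(\log n)$ disclosures. The slots of one level involve $2k$ variables. However, the special slot confines the solution to a small face of the domain, on which the other slots of that level are slack. The next level reuses the same variables inside this face. In this way $k^2$ slots fit in dimension $O(k)$.

Throughout the section we use
$$k=\lfloor(d-1)/5\rfloor\ge d/10,\qquad 0<\varepsilon\le(40+4d)^{-2},\qquad\eta=\varepsilon^{J+1},$$
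where the integer $J\ge1$ is chosen later. We write $\|\cdot\|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm.

### B. The Domain

For $1\le t\le k+1$, let $D_t=3k+2-t$ and $W_t=[-1,1]^{D_t}$. For $t\le k$, write a point of $W_t$ as $(y,z)$ with $y\in\mathbb R^{D_{t+1}}$, and define the grid
$$Q_t=\eta\mathbb Z^{D_{t+1}}\cap[-1/2,1/2]^{D_{t+1}}.$$
For $q\in Q_t$, define $\iota_q:W_{t+1}\to W_t$ and $G_q:W_t\to\mathbb R$ by
$$\iota_q(w)=\Big(y,\ \frac{\|y\|^2-\|y-q\|^2}{d}\Big)\ \text{ with }y=q+\frac\eta3w,\qquad G_q(y,z)=z-\frac{\|y\|^2-\|y-q\|^2}{d}.$$
Both maps are affine, $\iota_q$ is injective, and the coefficients of $G_q$ lie in $[-1,1]$. On the image of $\iota_{q'}$ we have $G_q=(\|y-q\|^2-\|y-q'\|^2)/d$, and $q'$ is the unique grid point nearest to $y$. Therefore
$$G_q=0\ \text{ on }\iota_q(W_{t+1}),\qquad G_q>0\ \text{ on }\iota_{q'}(W_{t+1})\ \text{ for }q'\ne q.\tag{2}$$

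A *path* is an element $\pi=(q_1,\dots,q_k)$ of $\mathcal Q=Q_1\times\dots\times Q_k$. It defines points $w_{k+1}(\pi)=0$ and $w_t(\pi)=\iota_{q_t}(w_{t+1}(\pi))$. The decision variable is $x=(w,\xi_1,\dots,\xi_k)$ with $\xi_t\in\mathbb R^2$, and the domain is
$$X=\operatorname{conv}\{w_1(\pi):\pi\in\mathcal Q\}\times[-1,1]^{2k}.$$
This uses $5k+1\le d$ variables. Any remaining variables range over $[-1,1]$ and appear in no constraint.

For an affine function $g$ on $W_t$, define
$$\hat g(w)=\min\Big\{\sum_\pi\mu_\pi\,g(w_t(\pi)):\ \mu\ge0,\ \sum_\pi\mu_\pi=1,\ \sum_\pi\mu_\pi w_1(\pi)=w\Big\}.\tag{3}$$
As the value of a linear program with right-hand side $w$, this function is convex and piecewise linear.

*Proposition 4 (Nested faces):* Fix a path $(q_1,\dots,q_k)$. Let $F_t$ be the convex hull of the points $w_1(\pi)$ over the paths $\pi$ that start with $q_1,\dots,q_{t-1}$, and let $I_t=\iota_{q_1}\circ\dots\circ\iota_{q_{t-1}}$, with $I_1$ the identity. For $t\le k$ and $w\in F_t$:

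i) $\hat g(w)=g(I_t^{-1}(w))$ for every affine $g$ on $W_t$;

ii) if $G_{q_t}(I_t^{-1}(w))\le0$, then $w\in F_{t+1}$.

Moreover, distinct paths give distinct points $w_1(\pi)$.

*Proof.* Let $\mu$ be admissible in (3). If $t\ge2$, then $G_{q_1}(w)=0$, so by (2) the weights $\mu$ are supported on paths that start with $q_1$. Apply $\iota_{q_1}^{-1}$ and repeat. We find that $\mu$ is supported on paths that start with $q_1,\dots,q_{t-1}$. Hence $\sum_\pi\mu_\pi w_t(\pi)=I_t^{-1}(w)$, which gives i). One more application of (2) gives ii). The same argument with $t=k+1$ gives the last claim. □

### C. The Constraints

A *slot* is a pair $e=(t,i)\in\{1,\dots,k\}^2$, and $t$ is its *level*. We draw the following objects independently:

- for each level $t$, a uniform index $i_t\in\{1,\dots,k\}$ and a uniform bit $b_t$. The slot $(t,i_t)$ is called *special*;
- for each slot $e=(t,i)$ and each $l\in\{1,\dots,J\}$, an affine map $\theta_{e,l}:W_t\to\mathbb R^2$ whose coefficients are independent and uniform on $[-1,1]$.

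Each component of $\theta_{e,l}$ has $D_t+1\le d$ coefficients. For $1\le j\le J$, put
$$A_{e,j}(y,z)=(y_{2i-1},y_{2i})+\sum_{l=1}^j\varepsilon^l\,\theta_{e,l}(y,z).$$
In the maximum norm, the sum is bounded by $2d\varepsilon<1/4$ on $W_t$ and has Lipschitz constant at most $2d\varepsilon$.

These objects select a path as follows. Fix a level $t$, and let $Y$ be the set of $y\in\mathbb R^{D_{t+1}}$ whose first $2k$ coordinates lie in $[-1/4,1/4]$ and whose other coordinates vanish. The map $y\mapsto(y,\|y\|^2/d)$ is 1-Lipschitz on $Y$. By the contraction principle, there is a unique $y^*\in Y$ with
$$A_{(t,i),J}\big(y^*,\|y^*\|^2/d\big)=0,\qquad i=1,\dots,k.$$
Obtain $q_t\in Q_t$ by rounding $y^*$ to the grid and then setting coordinate $2k+1$ equal to $\eta b_t$. This coordinate exists because $D_{t+1}\ge2k+1$. We call $\pi^*=(q_1,\dots,q_k)$ the *hidden path*.

Every point of $\iota_{q_t}(W_{t+1})$ is within $5\eta$ of $(y^*,\|y^*\|^2/d)$ in the maximum norm. Hence
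$$|A_{e,J}(w_t(\pi^*))|_\infty\le10\eta\qquad\text{for every slot }e\text{ of level }t.\tag{4}$$

A constraint is generated from a slot $e=(t,i)$, a *type* $\tau\in\{1,2,3\}$, a *rank* $j\in\{1,\dots,J\}$ and a *slope* $\alpha\in(\frac{\tau-1}3,\frac\tau3)$. Let $u=(-1)^\tau(1,\alpha)$ and
$$g=u^\top A_{e,j}+\begin{cases}\varepsilon'G_{q_t},&\text{if }i=i_t\text{ and }j=J,\\-\varepsilon^{j+1/2},&\text{otherwise,}\end{cases}\qquad\varepsilon'=\frac{\varepsilon^{J+1}}{|\mathcal Q|^4}.\tag{5}$$
In the first case the constraint is called *decisive*. Its parameter and its function are, in both cases,
$$\delta=(e,\tau,\alpha,g),\qquad f(x,\delta)=\hat g(w)-u^\top\xi_t .$$
The rank is not part of the parameter. The set $\Delta$ consists of all such tuples, with $g$ any affine function on $W_t$, and of a *blank* parameter for which $f\equiv-1$. Thus $X$ and $f$ do not depend on the random objects.

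*Proposition 5 (Feasible set):*

i) Some point of $X$ satisfies every constraint generated by (5).

ii) If $(w,\xi)\in X$ satisfies a decisive constraint of each type in each level, then $w=w_1(\pi^*)$.

*Proof.* For i), take $w=w_1(\pi^*)$ and $\xi_t=A_{(t,i_t),J}(w_t(\pi^*))$, which lies in $[-1,1]^2$ by (4). Proposition 4 gives $\hat g(w)=g(w_t(\pi^*))$. Decisive constraints then hold with equality, by (2). For any other constraint, (4) yields
$$f(x,\delta)\le2\big(20\eta+2d\varepsilon^{j+1}\big)-\varepsilon^{j+1/2}\le(40+4d)\varepsilon^{j+1}-\varepsilon^{j+1/2}\le0 .$$

For ii), we show by induction that $w\in F_t$, for the faces associated with $\pi^*$. This is clear for $t=1$. Suppose that $w\in F_t$, and write $w'=I_t^{-1}(w)$. By Proposition 4, the three decisive constraints of level $t$ read
$$u_\tau^\top\big(A_{(t,i_t),J}(w')-\xi_t\big)+\varepsilon'G_{q_t}(w')\le0,\qquad\tau=1,2,3 .$$
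Their slopes increase and their signs alternate, so a positive combination of $u_1,u_2,u_3$ vanishes. The same combination of the inequalities gives $G_{q_t}(w')\le0$, and hence $w\in F_{t+1}$. Finally, $F_{k+1}=\{w_1(\pi^*)\}$. □

A *layout* specifies, for each of the $N$ positions in the nodes' lists, either a blank or a slot and a type. The layout may be random, and is independent of the objects drawn above. Given the layout, each nonblank position independently receives a slope, uniform on its interval, and an independent rank with
$$\Pr\{\text{rank}\ge j\}=2^{1-j},\qquad1\le j\le J.\tag{6}$$
This defines a random input. The *hidden data* $\kappa$ consist of all ranks, all indices $i_t$ and all bits $b_t$. A constraint is *colliding* if its owner holds another constraint of the same slot.

### D. What the Bits Reveal

We put a given $B$-step algorithm in *normal form*. The nodes first disclose all colliding constraints, in a schedule that depends only on the layout. They then run the algorithm. Finally, the output node finds a path $\pi$ whose point $w_1(\pi)$ is nearest to the $w$-component of its output, and writes the corresponding guesses for $b_1,\dots,b_k$. The number of steps is at most $B+N+n(k+1)$.

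Let $\sigma_s$ be the *symbol* of the $s$th action, namely the bit written or the index disclosed. Write $\sigma_{\le s}=(\sigma_1,\dots,\sigma_s)$.

*Definition 4 (Record):* Fix a layout, hidden data $\kappa$ and symbols $\sigma_{\le s}$. Let $\lambda_e$ be the largest rank disclosed in slot $e$, or $0$ if there is none. The slot is *exhausted* if $\lambda_e=J$. A level is *closed* if its special slot is exhausted, and *open* otherwise. The *record* lists the closed levels with all their hidden data. For each slot $e$ of an open level, it also lists the constraints of rank at most $\lambda_e$, with their ranks. The other constraints of the open levels are *concealed*. □

The next result says that the nodes' actions depend on the hidden data almost only through the record.

*Proposition 6 (Indistinguishability):* Fix an algorithm in normal form, a layout and symbols $\sigma_{\le s+1}$. If $\kappa$ and $\kappa'$ give the same record for $\sigma_{\le s}$, then, conditionally on the layout,
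$$\big|\Pr\{\sigma_{\le s+1}\mid\kappa\}-\Pr\{\sigma_{\le s+1}\mid\kappa'\}\big|\le12N\,(2d\sqrt\varepsilon)^{1/4}.$$

*Proof.* During the initial phase the symbols depend only on the layout, and the claim is trivial. Assume that this phase is over, so that no concealed constraint is colliding. Fix the coins. Then
$$\Pr\{\sigma_{\le s+1}\mid\kappa\}=\mathbb E\prod_{v=1}^n\varphi_v ,\tag{7}$$
where $\varphi_v\in\{0,1\}$ indicates that node $v$ produces its prescribed symbols when the preceding symbols are as prescribed. The factor $\varphi_v$ is a function of the parameters held by $v$ and of those disclosed in $\sigma_{\le s}$. The expectation is over the slopes and the maps $\theta$.

We modify the concealed constraints one at a time. Let $c$ be a concealed constraint of slot $e$, with slope $\alpha$ and owner $v$. Let $(\Theta^0,\Theta^1)$ be the coefficient vectors of the two components of $\theta_{e,\lambda_e+1}$. Condition on all slopes and maps other than $\alpha$ and $(\Theta^0,\Theta^1)$. For the moment, treat the points $q_t$ of the open levels in (5) as constants. Then:

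- The slope $\alpha$ enters only the parameter of $c$, and hence only $\varphi_v$.
- No other argument of $\varphi_v$ depends on $(\Theta^0,\Theta^1)$. Indeed, $v$ holds no other constraint of slot $e$, and the disclosed constraints of this slot have rank at most $\lambda_e$.
- The function $g$ of $c$ equals $(-1)^\tau\varepsilon^{\lambda_e+1}(\Theta^0+\alpha\Theta^1)$ plus a term that depends only on $\alpha$.

Suppose that we change $g$ by a term that depends only on $\alpha$ and whose coefficients are at most $\gamma\varepsilon^{\lambda_e+1}$ in absolute value. By Proposition 8 in the Appendix, (7) changes by at most $3(d\gamma)^{1/4}$. This remains true if the product in (7) is multiplied by any $[0,1]$-valued function of the maps $\theta$. We apply this estimate in two stages.

*First stage.* Split (7) according to the values of the points $q_t$ of the open levels. There are at most $|\mathcal Q|$ terms. In each term these points are constants, and the product is multiplied by an indicator that depends only on the maps $\theta$. Delete the summand $\varepsilon'G_{q_t}$ from each concealed decisive constraint. Here $\gamma\le\varepsilon'/\varepsilon^J=\varepsilon/|\mathcal Q|^4$, so the total change over all terms is at most $3N(d\varepsilon)^{1/4}$.

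All decisive constraints of open levels are concealed. Hence no parameter now depends on the points $q_t$ of those levels, and the indicators add up to one.

*Second stage.* Replace the function $g$ of each concealed constraint by $u^\top A_{e,\lambda_e+1}$. Here $\gamma\le4\varepsilon+\sqrt\varepsilon\le2\sqrt\varepsilon$, so the total change is at most $3N(2d\sqrt\varepsilon)^{1/4}$.

The resulting expression depends on $\kappa$ only through the record. In particular, a listed constraint of rank $J$ in an open level is not decisive. The two probabilities in the statement are therefore both within $6N(2d\sqrt\varepsilon)^{1/4}$ of the same number. Averaging over the coins concludes the proof. □

### E. Counting the Disclosures

*Proposition 7 (Cost of finding the hidden path):* Fix $d$, $n$, $N$, $B$, $J$ and a distribution of layouts for which the expected number of colliding constraints is at most $k^2/100$. For all sufficiently small $\varepsilon$, the following holds. If the output of a $B$-step algorithm has $w_1(\pi^*)$ as its unique nearest path point with probability at least $5/6$, then its expected cost on the random input is at least $Jk^2/32$.

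*Proof.* Suppose that the claim fails for a sequence $\varepsilon\to0$, with an algorithm for each $\varepsilon$. Put these algorithms in normal form. The layout, the hidden data and the symbols range over a finite set that does not depend on $\varepsilon$. Along a subsequence, their joint distribution converges.

In the limit distribution, all guesses are correct with probability at least $5/6$, and the expected number of disclosures is at most
$$Jk^2/32+k^2/100<Jk^2/24.\tag{8}$$
By Proposition 6, the likelihood of $\sigma_{\le s+1}$ in the limit depends on $\kappa$ only through the record after $s$ steps. Bayes' rule gives the following property. Given the layout, $\sigma_{\le s+1}$ and this record, the hidden data of the open levels are independent, and:

- the rank of each concealed constraint has the law (6), conditioned to exceed $\lambda_e$;
- $i_t$ is uniform over the slots of level $t$ that are not exhausted;
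- $b_t$ is uniform.

Fix a level $t$. Stop observing it when it closes, or at the end of the execution if it never closes. Let $M_t$ be the number of its constraints disclosed up to that time, and let $Z_t$ be the number of its exhausted slots at that time.

If the level is open at the end, the guess for $b_t$ is correct with conditional probability $1/2$. Hence the level closes with probability at least $2/3$.

When the $(r+1)$th slot of an open level becomes exhausted, it is the special one with conditional probability $1/(k-r)$. Thus
$$\Pr\{\text{level }t\text{ closes and }Z_t\le k/4\}\le\frac{k/4}{3k/4}=\frac13 .$$
It follows that $\Pr\{Z_t>k/4\}\ge1/3$, and so $\mathbb EZ_t\ge k/12$.

Finally, consider the sum of $\lambda_e$ over the slots of level $t$. It starts at zero and is at least $JZ_t$ when we stop. Disclosing a constraint listed in the record does not change it. By (6), disclosing a concealed constraint increases it by an amount whose conditional mean is at most $2$. Therefore
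$$2\,\mathbb EM_t\ge J\,\mathbb EZ_t\ge Jk/12 .$$
Summing over the $k$ levels gives at least $Jk^2/24$ expected disclosures, which contradicts (8). □

*Proof of Theorem 3.* For i), take $J=\lceil\frac16\log_2n\rceil$. Independently for each position, choose each slot with probability $1/(10m\sqrt n)$, together with a uniform type, and choose a blank otherwise. This is possible because $k^2\le d^2\le m\sqrt n$.

Given the maps $\theta$, the indices $i_t$ and the bits $b_t$, the $N$ parameters are independent with a common distribution $\mathbb P$. Let $\mathcal P$ be the family of these distributions. By Proposition 5, each of them admits a point with $V=0$. The expected number of colliding constraints is at most
$$k^2\,\frac{n\,m(m-1)}{100\,m^2n}\le\frac{k^2}{100}.$$

For each level and each type, the decisive constraints have probability
$$\frac1{10m\sqrt n}\cdot\frac{2^{1-J}}3\ge\frac{n^{1/3}}{30N}.$$
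A point with violation probability below $n^{1/3}/(30N)$ therefore satisfies a constraint in each of these $3k$ classes. Moreover, all $3k$ classes occur in the sample, except with probability at most $3k\exp(-n^{1/3}/30)\le1/20$.

By Proposition 5, the output has $w=w_1(\pi^*)$ with probability at least $9/10-1/20>5/6$. For $\varepsilon$ small enough, Proposition 7 bounds the expected cost, averaged over $\mathcal P$, from below by
$$\frac{Jk^2}{32}\ge\frac{d^2\log_2n}{19200}.$$
Some $\mathbb P\in\mathcal P$ attains at least the average.

For ii), take $J=1$, and give node $\tau$ one constraint of type $\tau$ in every slot. No constraint is colliding, every input is feasible, and all $3k$ decisive classes are present. Propositions 5 and 7 give an expected cost of at least $k^2/32\ge d^2/3200$. □

*Remark 2:* By Theorem 3 ii), an algorithm as in that statement in which each of three nodes transmits at most $d+1$ constraints per round needs $\Omega(d)$ rounds in expectation on some input, although the network is complete. □

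*Remark 3:* Many decisive constraints are active at the solution, so the instances above are not in general position. This is inessential for algorithms that must satisfy all sampled constraints. Relax each nonblank constraint by an independent amount, uniform on $[0,\omega]$. Almost surely, no $d+1$ of the resulting surfaces meet at a point. An algorithm for the relaxed input gives one for the original input, with the relaxations supplied by shared coins. By compactness, the relaxed feasible set shrinks to the original one as $\omega\downarrow0$. Hence, for $\omega$ small and independent of the algorithm, the probability of identifying $\pi^*$ decreases by at most $1/100$, and Proposition 7 still applies. □

## V. Conclusion

We determined, up to absolute constants, how many constraints must be exchanged to solve a distributed random convex program in the worst case. Among algorithms that exchange constraints and a bounded number of bits, and in the range of $d$, $n$ and $m$ covered by Theorem 3, the answer is $\Theta(d^2\log n)$. It is attained by a local disclosure rule based on violation counts.

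Two cases remain open. The lower bound uses the piecewise linear functions (3), and it is not known whether linear programs can be solved with a number of constraints nearly linear in $d$. For independent samples on networks with fewer than polylogarithmically many nodes in $d$, we have only the upper bound.

## VI. Appendix

*Small Shifts of a Random Linear Share*

The estimate below says that a bounded function of one point on a random line cannot, on average, detect a small shift of that point. The device is a real-valued form of Shamir's secret sharing [15]. Point–line configurations were used in a related way to prove discrepancy bounds in [16].

*Proposition 8:* Let $\Theta=(\Theta^0,\Theta^1)$ be uniform on $[-1,1]^K\times[-1,1]^K$, and let $\alpha$ be independent of $\Theta$ and uniform on a subinterval of $[0,1]$ of length $1/3$. Let $\varphi:[0,1]\times\mathbb R^K\to[0,1]$ and $S:[0,1]\to\mathbb R^K$ be measurable, with $|S(\alpha)|_\infty\le\gamma$ for all $\alpha$. Put
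$$\psi_\alpha(\Theta)=\varphi\big(\alpha,\Theta^0+\alpha\Theta^1+S(\alpha)\big)-\varphi\big(\alpha,\Theta^0+\alpha\Theta^1\big).$$
Then $\mathbb E_\Theta\big|\mathbb E_\alpha\psi_\alpha(\Theta)\big|\le3(K\gamma)^{1/4}$.

*Proof.* By the Cauchy–Schwarz inequality, the square of the left side is at most $\mathbb E_{\alpha,\alpha'}\mathbb E_\Theta[\psi_\alpha\psi_{\alpha'}]$, where $\alpha'$ is an independent copy of $\alpha$.

Fix $\alpha\ne\alpha'$. Define $\Xi=(\Xi^0,\Xi^1)$ by $\Xi^1=S(\alpha)/(\alpha-\alpha')$ and $\Xi^0=-\alpha'\Xi^1$. Translating $\Theta$ by $\Xi$ adds $S(\alpha)$ to $\Theta^0+\alpha\Theta^1$ and leaves $\psi_{\alpha'}$ unchanged. Hence
$$\psi_\alpha(\Theta)\psi_{\alpha'}(\Theta)=\Phi(\Theta+\Xi)-\Phi(\Theta),\qquad\Phi(\Theta)=\varphi(\alpha,\Theta^0+\alpha\Theta^1)\,\psi_{\alpha'}(\Theta).$$
We have $|\Phi|\le1$, and the total variation distance between $\Theta+\Xi$ and $\Theta$ is at most $K|\Xi|_\infty$. It follows that
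$$\big|\mathbb E_\Theta[\psi_\alpha\psi_{\alpha'}]\big|\le\min\Big\{1,\ \frac{2K\gamma}{|\alpha-\alpha'|}\Big\}.$$
Since $\Pr\{|\alpha-\alpha'|\le r\}\le6r$, the average over $\alpha$ and $\alpha'$ is at most $6r+2K\gamma/r$ for every $r>0$. The claim is trivial for $\gamma=0$. Otherwise, the choice $r=\sqrt{K\gamma}$ gives $8\sqrt{K\gamma}$, and taking square roots proves the claim. □
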